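# Spectral Delay: What the Scree Plot Says about Q-learning from High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile health sensors take many readings between two treatment decisions. Spectral Q-learning replaces each window of readings by its leading $\kappa$ principal component scores, and chooses $\kappa$ from the eigenvalues $\lambda_k$. We ask what these eigenvalues say about the resulting decisions. For a broad class of stationary Gaussian signals, Markov or not, we prove that the scores of a window of length $\tau$ are asymptotically worth exactly as much as the raw record with a time
$$\delta_\kappa=\frac{\tau}{\pi^2}\sum_{k>\kappa}\frac{\log(\lambda_\kappa/\lambda_k)}{k^2}$$
cut from each end. The equivalence holds at every forecast horizon and gives the leading term of the regret, including its constant. Steeper eigenvalue decay means a longer delay. The series diverges under exponential decay, which only a deterministic signal can have.

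## 1 Introduction

Mobile health studies record some covariates far more often than treatments are assigned. In the analysis of the OhioT1DM data by Gao, Shi and Song (2023), glucose is read every five minutes and insulin is decided every three hours. Their spectral fitted Q-iteration applies principal component analysis (PCA) to each window and learns a policy from the first $\kappa$ scores. They bound the truncation error by the sum of the discarded eigenvalues, assume that the eigenvalues decay exponentially, and select $\kappa$ by the percentage of variance explained.

Such a window is a special kind of functional covariate. It is cut from one ongoing signal, and the reward depends on how that signal continues. The covariance therefore fixes both the principal components and their relevance to the future. This raises the question we study: *does the scree plot determine what truncation costs, and if so, by what formula?*

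In the statistics literature, Laber and Staicu (2018) used functional principal components for single-stage treatment decisions. It is well known that components with small variance can matter for prediction and decisions (Jolliffe, 1982; Tembine, 2026). For a general covariate, the eigenvalues cannot say whether they do. For time series, inaccuracy near the ends of a window is a recognized difficulty of singular spectrum analysis (Ogrosky et al., 2019).

In the probability literature, much is known about prediction from a whole finite window (Dym and McKean, 1976; Babayan and Ginovyan, 2023) and about the eigenvalues of a window (Widom, 1964). The closest results are those of Chigansky and Kleptsyna (2016) and Chigansky et al. (2018); see also Afterman et al. (2019). They find the end-point behavior of the eigenfunctions of fractional Brownian motion and related processes, and deduce exact small-noise filtering errors. Their analysis is tailored to each kernel and concerns polynomially decaying eigenvalues. Kwaśnicki (2011) gives explicit half-line eigenfunctions for a class of symbols, and his formula suggested the form of $\delta_\kappa$. To our knowledge, no earlier result expresses the forecasting loss of PCA through the eigenvalues, or treats it for spectra between polynomial and exponential decay.

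We make three contributions. First, we show that PCA is asymptotically equivalent to trimming the window by $\delta_\kappa$. The result covers polynomial and stretched-exponential spectra, finitely many readings and estimated eigenvectors. Second, we obtain the exact leading term of the regret caused by truncation. Third, we show that $\delta_\kappa$ is finite for every stationary signal that is not deterministic. The proofs need no eigenfunction asymptotics: we show that weak white noise acts as a delay, and then pass from noise to truncation.

Section 2 sets up the problem and Section 3 introduces the spectral delay. Section 4 states the main theorems. Section 5 draws consequences for choosing $\kappa$, and Section 6 discusses the scope. All proofs are in the Appendix.

## 2 Preliminary

### 2.1 Data and Notations

Let $G$ be a centered stationary Gaussian process with
$$E\{G(s)G(0)\}=\frac1{2\pi}\int e^{i\omega s}f(\omega)\,d\omega .$$
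Decisions are made at times $t\tau$, $t=0,1,\dots$. The high-frequency covariate is $Z_t=(G(t\tau-j\tau/m))_{j=0}^{m-1}$. Put $\mathbf K=(\tau/m)\operatorname{Cov}(Z_t)$, and let $\hat{\mathbf K}$ be a symmetric estimate of it from independent training data, which we treat as fixed. The vector $\hat V_t$ holds the scores of $Z_t$ on the leading $\kappa$ eigenvectors of $\hat{\mathbf K}$.

We compare $\hat V_t$ with the *trimmed record*
$$Z_t^\delta=\{G(t\tau+s):-\tau+\delta\le s\le-\delta\}.$$
Thus $Z_t^0$ is the complete record of the window. Let $K_{[a,b]}$ be the covariance operator of $G$ on $L^2[a,b]$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_{[-\tau,0]}$. A *future functional* is a finite linear combination of readings $G(h)$ with $h>0$.

For sequences of positive operators, $A\approx A'$ means $(1-\eta)A'\preceq A\preceq(1+\eta)A'$ with $\eta\to0$. We write $\langle x\rangle=1+|x|$.

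### 2.2 Policies and Value Functions

The low-frequency covariate $X_t$ takes values in a finite set. Its initial value has full support and is independent of $G$. Given a treatment $A_t\in\{0,1\}$, the next value is drawn from $P(\cdot\mid X_t,A_t)$ with fresh randomness. The reward is
$$Y_t=r(X_t,A_t,G_t^+),\qquad G_t^+=(G(t\tau+h_1),\dots,G(t\tau+h_J)),$$
where $r$ is bounded and measurable and $0<h_1<\dots<h_J\le\tau$. Treatments may also shift the observed curve by a known function of $X_t$, provided the shift is removed before PCA. The value of a policy $\pi$ is $\sum_t\gamma^tE^\pi Y_t$, with $0\le\gamma<1$.

Let $V_t$ be a summary of the window, either $\hat V_t$ or $Z_t^\delta$. With randomized treatments and exact regressions, fitted Q-iteration on $(X_t,V_t)$ iterates the contraction
$$\mathcal TQ(x,v,a)=E\Big\{r(x,a,G_0^+)+\gamma\sum_{x'}P(x'\mid x,a)\max_{a'}Q(x',V_1,a')\,\Big|\,V_0=v\Big\}.$$
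Let $\pi_V$ be greedy for its fixed point, and let $\pi^*$ be this policy for $V_t=Z_t^0$. The *regret* of a policy is the value of $\pi^*$ minus its own value. It isolates the cost of the summary from the cost of fitting a network.

## 3 Spectral Delay

We define the *spectral delay* of $\kappa$ components by
$$\delta_\kappa=\frac{\tau}{\pi^2}\sum_{k>\kappa}\frac{\log(\lambda_\kappa/\lambda_k)}{k^2}.\tag{1}$$
It is measured in units of time. Unlike the unexplained variance, it increases when the discarded eigenvalues are made smaller.

**Proposition 3.1.** *For every mean-square continuous stationary process that is not deterministic, $\delta_\kappa<\infty$. In particular, if $\lambda_k=O(e^{-\zeta k})$ for some $\zeta>0$, the process can be predicted without error from its infinite past.*

So for a stationary signal that receives any innovations, exponential decay cannot persist as the sampling frequency grows.

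The following exact formula shows, in a simpler regime, why logarithms of eigenvalues appear. Here the sampling frequency is fixed and the window grows.

**Proposition 3.2.** *Consider a stationary Gaussian sequence with bounded spectral density, and let $\Psi$ be the limiting eigenvalue distribution function of its covariance matrices. Fix $\theta>0$ and keep those principal components of $m$ consecutive readings whose eigenvalues exceed $\theta$. As $m\to\infty$, the variance of the next reading that they explain tends to*
$$\frac1\pi\int_\theta^\infty\sin\{\pi\Psi(x)\}\exp\Big\{\int\log|x-y|\,d\Psi(y)\Big\}\frac{dx}{x}.$$

This extends the Kolmogorov–Szegő formula to principal components. The underlying measure is a transform of Markov–Krein type (Kerov, 1998), closely related to Rosenblum's (1965) spectral theory of Toeplitz operators. Our main results concern the harder regime of a fixed window, frequent readings and arbitrary horizons.

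## 4 Asymptotic Properties

We use two assumptions. Limits are taken as $\kappa\to\infty$.

**Assumption 4.1.** $f=e^{-\ell}$ with $\ell$ even and smooth. There are $\beta\in[0,1)$ and $c>0$, with $c>1$ if $\beta=0$, such that $\ell'(\omega)\sim c\,\omega^{\beta-1}$ as $\omega\to\infty$ and $|\ell^{(j)}(\omega)|\le C_j\langle\omega\rangle^{\beta-j}$ for all $j\ge1$.

**Assumption 4.2.** $m/\kappa^{1+\beta}\to\infty$ and $\hat{\mathbf K}+\lambda_\kappa I\approx\mathbf K+\lambda_\kappa I$.

The case $\beta=0$ of Assumption 4.1 includes all Matérn processes and all continuous-time ARMA processes with positive spectral density. The case $\beta>0$ gives $\log(1/\lambda_k)\asymp k^\beta$. The condition on $\hat{\mathbf K}$ holds in probability for the sample covariance of $n$ independent windows when $n/m\to\infty$. The conclusions below then hold in probability.

**Theorem 4.3 (Principal Components Trim the Window).** *Under Assumptions 4.1 and 4.2, the following hold.*

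*(a) The spectral delay satisfies*
$$\delta_\kappa\sim\frac{c}{\pi(1-\beta)}\Big(\frac{\pi\kappa}{\tau}\Big)^{\beta-1}.$$

*(b) There are linear forms $b_+,b_-$, depending only on $f$ and $\tau$, such that for every future functional $F$, with $B(F)=b_+(F)^2+b_-(F)^2$,*
$$\operatorname{Var}(F\mid\hat V_0)=\operatorname{Var}(F\mid Z_0^0)+B(F)\,\delta_\kappa+o(\delta_\kappa)$$
*and*
$$\operatorname{Var}(F\mid\hat V_0)=\operatorname{Var}(F\mid Z_0^{\delta_\kappa})+o(\delta_\kappa).$$

*(c) There are arbitrarily small $h>0$ with $B(G(h))>0$. If $1/f$ is a polynomial, then $b_-=0$ and $b_+(G(h))=\psi(h)$, where $\psi$ is the impulse response in the innovation representation of $G$.*

The forms $b_+$ and $b_-$ belong to the recent and the old end of the window. They are given in (A.3). The target $F$ enters only through them, and the delay is the same for all targets.

To pass from forecasts to regret, we need $\pi^*$ to be optimal among policies that use $(X_t,Z_t^0)$.

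**Assumption 4.4.** Either (i) $P(\cdot\mid x,a)$ does not depend on $a$, or (ii) $1/f$ is a polynomial of degree $2p$, so that the windows are Markov. In addition, for no $x$ are the two treatments almost surely tied under the Q-function of $\pi^*$.

Let $M_t\sim N(0,I_q)$ list an orthonormal basis, the same for each $t$, of the following span:

- in case (i), the span of the coordinates of $E(G_t^+\mid Z_t^0)$;
- in case (ii), the span of $G(t\tau),\dots,G^{(p-1)}(t\tau)$.

We show in Section B.2 that the difference between the two Q-values is a real-analytic function $\Delta_x(M_t)$, and that the coordinates of $M_0$ equal $E(F_i\mid Z_0^0)$ for some future functionals $F_i$. Put $\mathbf B_{ij}=b_+(F_i)b_+(F_j)+b_-(F_i)b_-(F_j)$, and define the surface integral
$$\mathcal I(\Delta,\rho)=\frac12\int_{\{\Delta=0,\ \nabla\Delta\ne0\}}\frac{\nabla\Delta^\top\mathbf B\,\nabla\Delta}{|\nabla\Delta|}\,\rho\,dS .$$
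Let $p_t(x,\cdot)$ be the continuous joint density of $(X_t,M_t)$ under $\pi^*$, and set $C_t=\sum_x\mathcal I(\Delta_x,p_t(x,\cdot))$.

**Theorem 4.5 (Exact Regret).** *Under Assumptions 4.1, 4.2 and 4.4, for both $V_t=\hat V_t$ and $V_t=Z_t^{\delta_\kappa}$, the regret of $\pi_V$ equals*
$$\delta_\kappa\sum_{t\ge0}\gamma^tC_t+o(\delta_\kappa),$$
*and the series converges. Every policy based on $(X_t,\hat V_t)$ has regret at least $C_0\delta_\kappa+o(\delta_\kappa)$. The series is positive if and only if $C_0>0$.*

Both theorems are proved in Appendix B. The regret factors into a property of the scree plot, $\delta_\kappa$, and a property of the decision problem, the price of one unit of lost time. When this price is positive, no other learning algorithm applied to the scores improves the order.

## 5 Practical Guidelines for Number of Principal Components

Every signal satisfying Assumption 4.1 has decision problems with a positive price. Take a single low-frequency state and the reward $A_t\operatorname{sign}G(t\tau+h)$. A summary whose multiple correlation with $G(h)$ is $\varrho$ has value $\arcsin(\varrho)/\{\pi(1-\gamma)\}$. The price is therefore positive whenever $B(G(h))>0$.

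Let $u_\kappa$ be the fraction of variance left unexplained. For a positive price, the theorems give the following.

| Eigenvalues | Delay $\delta_\kappa$ | Order of the regret |
|---|---|---|
| $\lambda_k\asymp k^{-c}$ | $\sim\dfrac{c\,\tau}{\pi^2\kappa}$ | $u_\kappa^{1/(c-1)}$ |
| $\log(1/\lambda_k)\sim\zeta k^\beta$ | $\sim\dfrac{\zeta\beta\,\tau}{\pi^2(1-\beta)\,\kappa^{1-\beta}}$ | $\{\log(1/u_\kappa)\}^{-(1-\beta)/\beta}$ |

In the second row, no power of the unexplained variance bounds the regret. The rate also worsens as the spectrum approaches exponential decay. This does not contradict Gao et al. (2023), who hold $m$ fixed and whose bound carries a Lipschitz constant.

The results suggest choosing $\kappa$ so that $\delta_\kappa$ is a clinically acceptable delay. The OhioT1DM analysis uses $\tau=180$ minutes and $\kappa=5$, which explains over 99% of the variance. The first row gives about 7, 15 and 22 minutes for $c=2,4,6$. These figures only illustrate the asymptotic formula, since we have not fitted $c$ to those data.

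## 6 Discussions

For a window of a stationary signal, the scree plot determines the cost of PCA through the single time (1). Our theorems cover one Gaussian channel, observed without sensor noise, whose random part is unaffected by treatment. Proposition 3.2 allows sensor noise but concerns one-step prediction. Correlated channels, treatments that change the signal's dynamics, and the error of the fitted network remain to be studied.

## Appendix A. Supplementary Definitions

For functions, $\hat u(\omega)=\int e^{-i\omega s}u(s)\,ds$ is the Fourier transform and $\mathsf Hu(\omega)=\pi^{-1}\,\mathrm{p.v.}\!\int u(x)(x-\omega)^{-1}dx$ is the Hilbert transform. The norm of a random variable is its $L^2$ norm.

By Assumption 4.1 there are $\alpha>1$ and $x_0$ with $\ell'(x)\ge\alpha/x$ for $x\ge x_0$. Hence
$$f(y)/f(x)\le(x/y)^\alpha\qquad(y\ge x\ge x_0).\tag{A.1}$$
For small $\epsilon>0$, let $\Omega_\epsilon>0$ solve $f(\Omega_\epsilon)=\epsilon$. Put $\nu=1/c$ if $\beta=0$, and $\nu=0$ otherwise. Put $c_\nu=\sin(\pi\nu)/(\pi\nu)$, with value $1$ at $\nu=0$.

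For $\epsilon\ge0$, let $g_\epsilon$ be the bounded outer function of the lower half-plane with $|g_\epsilon|^2=f+\epsilon$ on $\mathbb R$ and $g_\epsilon(0)>0$. As a Fourier multiplier, $g_\epsilon$ maps each $L^2(b,\infty)$ into itself, and $\bar g_\epsilon$ does the same for each $L^2(-\infty,a)$. These maps are onto when $\epsilon>0$.

The impulse response $\psi$ is defined by $\hat\psi=g_0$. It vanishes on $(-\infty,0)$. Because $g_0$ is outer, $\psi$ vanishes on no interval $(0,h)$, and the error variance of prediction $h$ ahead from the infinite past is $\int_0^h\psi^2$ (Dym and McKean, 1976).

With $L_\epsilon=\frac12\log(1+\epsilon/f)$, the formula for an outer function gives
$$g_0=e^{-\ell/2-i\varphi},\qquad g_0/g_\epsilon=e^{-L_\epsilon-i\varphi_\epsilon},\qquad\varphi'=\tfrac12\mathsf H\ell',\qquad\varphi_\epsilon'=\mathsf HL_\epsilon',\tag{A.2}$$
where $\varphi(0)=\varphi_\epsilon(0)=0$. Define $d_\epsilon=\varphi_\epsilon'(0)$. This is the group delay given by Bode's (1945) gain–phase relation.

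Let $S_\epsilon=\bar g_\epsilon/g_\epsilon$, and let $s_\epsilon$ be its inverse Fourier transform, a real distribution. Let $H$ be the operator on $L^2(0,\infty)$ with kernel $s_0(\tau+x+y)$. The forms of Theorem 4.3 are defined by linearity from
$$b_\pm(G(h))=z_\pm(0),\qquad z_++Hz_-=\psi(h-\cdot),\qquad Hz_++z_-=0.\tag{A.3}$$
Section B.5 shows that this is well defined.

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 4.3

We use four lemmas, proved in Sections B.3–B.6. The first assertion of the first lemma is of the type established by Widom (1964).

**Lemma B.1.** *$\Omega_{\lambda_k}\sim\pi k/\tau$, and Theorem 4.3(a) holds.*

**Lemma B.2.** *As $\epsilon\to0$:*

1. *$c_\nu d_\epsilon\sim c\,\Omega_\epsilon^{\beta-1}/\{\pi(1-\beta)\}$.*
2. *$(g_0/g_\epsilon-1)/d_\epsilon\to-i\omega$ pointwise, and its modulus is at most $C\langle\omega\rangle^2$.*
3. *Away from the origin, $\psi$, $s_0$ and $s_\epsilon$ are smooth, and they and their derivatives decrease rapidly. For each $x_1>0$,*
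$$\sup_{x\ge x_1}x^2|s_\epsilon(x)-s_0(x)+2d_\epsilon s_0'(x)|=o(d_\epsilon).$$

Fix $F$ and put $w^\circ(s)=E\{FG(s)\}$. For $a<b\le0$, let
$$R_\epsilon(a,b)=\langle w^\circ,(K_{[a,b]}+\epsilon)^{-1}w^\circ\rangle_{L^2[a,b]}.$$
By the Karhunen–Loève expansion, its limit $R_0(a,b)$ as $\epsilon\to0$ is the variance of $F$ explained by the record on $[a,b]$.

**Lemma B.3.** *Theorem 4.3(c) holds, and as $\delta,\epsilon\to0$,*
$$R_0(-\tau+\delta,-\delta)=R_0(-\tau,0)-B(F)\delta+o(\delta),$$
$$R_\epsilon(-\tau,0)=R_0(-\tau,0)-B(F)d_\epsilon+o(d_\epsilon).$$

Let $\mathcal H$ be the closed linear span of $Z_0^0$. For $\xi\in\mathcal H$, put $e_\xi(s)=E\{\xi G(s)\}$. Define positive operators on $\mathcal H$ by
$$\langle\xi,D\xi\rangle=\int_{-\tau}^0e_\xi^2,\qquad\langle\xi,D_m\xi\rangle=\frac\tau m\sum_{j=0}^{m-1}e_\xi(-j\tau/m)^2.$$
Their nonzero eigenvalues are those of $K_{[-\tau,0]}$ and $\mathbf K$, respectively. The corresponding eigenvectors are the standardized scores.

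**Lemma B.4.** *If $\epsilon\to0$ and $m/\Omega_\epsilon^{1+\beta}\to\infty$, then $D_m+\epsilon\approx D+\epsilon$. The same holds if the grid index runs over $j=1,\dots,m$.*

Given the lemmas, only the first display of Theorem 4.3(b) remains to be proved. Write $\theta=\lambda_\kappa$, $\delta=\delta_\kappa$, $B=B(F)$ and $\xi=E(F\mid Z_0^0)$. We must show that $\operatorname{Var}(\xi\mid\hat V_0)=B\delta+o(\delta)$.

*Step 1: from noise to truncation.* Lemmas B.1 and B.2 give $c_\nu d_\theta\sim\delta$. For fixed $s>0$, the ratio $\Omega_{s\theta}/\Omega_\theta$ tends to $s^{-1/c}$ if $\beta=0$ and to $1$ otherwise. Hence $d_{s\theta}/d_\theta\to s^\nu$.

Let $T$ be the spectral measure of $D_m$ at $\xi$. We have
$$\langle\xi,\epsilon(D+\epsilon)^{-1}\xi\rangle=R_0(-\tau,0)-R_\epsilon(-\tau,0),$$
and the relation $\approx$ passes to inverses. Lemmas B.3 and B.4 therefore give
$$\frac1{d_\theta}\int\frac{s\theta}{s\theta+\lambda}\,dT(\lambda)\to Bs^\nu\qquad(s>0).\tag{2}$$

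We now use Karamata's Tauberian argument (Bingham et al., 1987). Put $\mu_\kappa(E)=T(\theta E)/d_\theta$. Define $\mu$ by $\mu[0,x]=Bc_\nu x^\nu$; it is a point mass at $0$ if $\nu=0$. Then $\int s(s+x)^{-1}d\mu=Bs^\nu$. The functions $s(1+x)/(s+x)$ include the constant $1$ and span a dense subspace of $C[0,\infty]$. So (2) implies that $(1+x)^{-1}\mu_\kappa\to(1+x)^{-1}\mu$ weakly on $[0,\infty]$. Consequently
$$T[0,s\theta]=\{Bs^\nu+o(1)\}\,\delta\qquad(s>0).\tag{3}$$

*Step 2: estimated eigenvectors.* Put $Z=(\tau/m)^{1/2}Z_0$, so that $\operatorname{Cov}Z=\mathbf K$. Let $\hat P$ project onto the leading $\kappa$ eigenvectors of $\hat{\mathbf K}$. Let $P_s$ project onto the eigenvectors of $\mathbf K$ with eigenvalue above $s\theta$.

By Lemma B.4, Assumption 4.2 and the min–max principle, the $\kappa$th eigenvalue of $\hat{\mathbf K}$ is asymptotic to $\theta$. Also, $\theta(\hat{\mathbf K}+\theta)^{-1}-\theta(\mathbf K+\theta)^{-1}\to0$ in norm. The Davis–Kahan (1970) theorem bounds the norm of a product of two spectral projections by the norm of the perturbation divided by the gap between the half-lines containing their spectra. Applied to these two resolvents, it gives
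$$\|(I-\hat P)P_s\|\to0\quad(s>1),\qquad\|(I-P_s)\hat P\|\to0\quad(s<1).\tag{4}$$

Let $a_s^\top Z$, with $a_s=P_sa_s$, be the regression of $\xi$ on $P_sZ$. Its residual $\zeta_s$ satisfies $\|\zeta_s\|^2=T[0,s\theta]$. By (2),
$$\theta|a_s|^2=\int_{\lambda>s\theta}(\theta/\lambda)\,dT(\lambda)=O(\delta).$$

For the upper bound, take $s>1$ and put $a'=(I-\hat P)a_s$. By Assumption 4.2 and (4),
$$a'^\top\mathbf Ka'\le2a'^\top(\hat{\mathbf K}+\theta)a'\le C\theta|a'|^2=o(\delta).$$
The predictor $(\hat Pa_s)^\top Z$ is a function of $\hat V_0$ and has residual $\zeta_s+a'^\top Z$. Hence $\operatorname{Var}(\xi\mid\hat V_0)\le\{Bs^\nu+o(1)\}\delta$.

For the lower bound, take $s<1$ and write $E(\xi\mid\hat V_0)=a^\top Z$ with $a=\hat Pa$. The residual is
$$\zeta_s+(a_s-P_sa)^\top Z-\{(I-P_s)a\}^\top Z,$$
and its variance is $O(\delta)$ by the upper bound. The middle term is orthogonal to the other two. Thus $s\theta|a_s-P_sa|^2=O(\delta)$, and so $\theta|P_sa|^2=O(\delta)$. By (4), $|(I-P_s)a|=o(|P_sa|)$. The last term therefore has variance at most $s\theta|(I-P_s)a|^2=o(\delta)$.

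It follows that $\operatorname{Var}(\xi\mid\hat V_0)\ge\{Bs^\nu+o(1)\}\delta$. Letting $s\to1$ in both bounds completes the proof. ∎

### B.2 Proof of Theorem 4.5

We need one more lemma, proved in Section B.7. Write $\Delta^+=\max(\Delta,0)$.

**Lemma B.5.** *Let $\Delta\not\equiv0$ be real-analytic and bounded, with bounded derivatives. As $\delta\to0$, let $N$ be a Gaussian vector whose mean and covariance converge to those of a Gaussian density $\rho$. Let $e\sim N(0,\delta\mathbf B+o(\delta))$ be independent of $(N,A)$, where $A\in\{0,1\}$. Suppose that $A=\mathbb 1\{\Delta(N)>0\}$ whenever $|\Delta(N)|>L\delta(1+|N|)$. Then*
$$\delta^{-1}E\{\Delta^+(N+e)-A\Delta(N+e)\}\to\mathcal I(\Delta,\rho).$$
*The left side is at most $C\{1+L(1+E|N|)\}$, with $C$ independent of $L$ and of the mean of $N$.*

*Step 1: the benchmark.* Prediction errors from the infinite past are positive, so $G_0^+$ has a nonsingular conditional covariance given $Z_0^0$.

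In case (ii), $G$ is a continuous-time autoregression of order $p$ with state $M_t$. We have $M_1\mid M_0\sim N(\Phi M_0,I-\Phi\Phi^\top)$ for a matrix $\Phi$, and this law is nonsingular. Moreover, $E\{G(h)\mid Z_0^0\}=\sum_{j<p}u_j(h)G^{(j)}(0)$, where the $u_j$ are linearly independent solutions of the autoregressive differential equation. This gives the functionals $F_i$. In case (i) they exist by definition.

In case (ii) the fixed point for the complete record has the form $Q^*(x,M_0,a)$. It is a sum of Gaussian convolutions of bounded functions, evaluated at linear functions of $M_0$. The same is true of $\Delta_x$ in both cases. These functions are therefore real-analytic and bounded, with bounded derivatives.

For any policy that uses the current state, the regret equals
$$\sum_t\gamma^tE^\pi\{\Delta_{X_t}^+(M_t)-A_t\Delta_{X_t}(M_t)\}.\tag{5}$$
In case (i) this holds because $X$ is independent of $G$ and unaffected by the policy. In case (ii) it follows by telescoping the Bellman equation.

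Write $\delta=\delta_\kappa$ and $\hat M_t=E(M_t\mid V_t)$. For either summary, Theorem 4.3 and polarization give
$$\Sigma:=\operatorname{Cov}(M_t-\hat M_t)=\delta\mathbf B+o(\delta).\tag{6}$$
The residual $M_t-\hat M_t$ is centered and independent of $V_t$. Hence $E\{\Delta_x(M_t)\mid V_t\}=\Delta_x(\hat M_t)+O(\delta)$ uniformly.

*Step 2: case (i) and the lower bound.* Suppose that $X_t$ is independent of $G$. The $t$th term of (5) is then minimized by treating when $E\{\Delta_x(M_t)\mid V_t\}>0$. By Lemma B.5 with $N=\hat M_t$, the minimum is $\gamma^t\{C_t+o(1)\}\delta$.

At $t=0$ this proves the lower bound in both cases. In case (i) it applies uniformly in $t$, and the minimizing rule is $\pi_V$. This proves the expansion in case (i). Since $p_0>0$ everywhere, $C_0=0$ forces every $C_t$ to vanish.

*Step 3: the fixed point in case (ii).* Time reversal preserves the law of $G$ and exchanges the two grids of Lemma B.4. So the proof of (6) also gives $\operatorname{Cov}(M_0\mid V_1)=O(\delta)$. Put $\hat\Phi=\operatorname{Cov}(\hat M_1,M_0)$. By the Cauchy–Schwarz inequality,
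$$\Phi-\hat\Phi=\operatorname{Cov}\{M_1-\hat M_1,\ M_0-E(M_0\mid V_1)\}=O(\delta).\tag{7}$$
Given $Z_0^0$, the law of $\hat M_1$ is $N(\hat\Phi M_0,I-\Sigma-\hat\Phi\hat\Phi^\top)$. By (6) and (7), it is within $C\delta(1+|M_0|)$ of the conditional law of $M_1$ in total variation.

Let $\bar Q(x,V_0,a)=Q^*(x,\hat M_0,a)$ and $U=\max_aQ^*$. Then
$$\mathcal T\bar Q-\bar Q=E\{Q^*(x,M_0,a)-Q^*(x,\hat M_0,a)\mid V_0\}+\gamma\sum_{x'}P(x'\mid x,a)E\{U(x',\hat M_1)-U(x',M_1)\mid V_0\}.$$
The first term is $O(\delta)$ by Taylor's formula. The second is at most $C\delta(1+|\hat M_0|)$ in absolute value, because $U$ is bounded.

Since $\|\hat\Phi\|\le1$, we have $E(|\hat M_1|\mid V_0)\le|\hat M_0|+\sqrt q$. Induction gives
$$|\mathcal T^{j+1}\bar Q-\mathcal T^j\bar Q|\le C\delta\gamma^j(1+|\hat M_0|+j\sqrt q).$$
Summing over $j$, the fixed point $Q_V$ satisfies
$$|Q_V(x,V_0,a)-Q^*(x,\hat M_0,a)|\le C\delta(1+|\hat M_0|).\tag{8}$$
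By the Markov property, $Q_V$ is the conditional mean given $V_0$ of a function of $M_0$. It therefore depends on $V_0$ only through $\hat M_0$.

*Step 4: summing the losses in case (ii).* The term $t=0$ of (5) follows from (8) and Lemma B.5. For $t\ge1$, put $N=E(M_t\mid\hat M_t,M_{t-1})$ and $e=M_t-N$. The covariance of $(\hat M_t,M_{t-1})$ has a nonsingular limit. So (6) and (7) give
$$|N-\hat M_t|\le C\delta(|\hat M_t|+|M_{t-1}|),\qquad\operatorname{Cov}(e)=\delta\mathbf B+o(\delta).$$
Also, $e$ is independent of $(\hat M_t,M_{t-1})$.

Given $M_{t-1}$, the $t$th window is independent of $X_t$. Condition on $X_t=x$ and $M_{t-1}=y$. By (8), Lemma B.5 applies with $L=C(1+|y|)$. The conditional loss divided by $\delta$ tends to $\mathcal I(\Delta_x,\rho_y)$, where $\rho_y$ is the transition density of $M$ from $y$. It is bounded by $C(1+|y|)^2$, uniformly in $t$.

Now run $\pi_V$ and $\pi^*$ with the same signal, initial state and transition randomness. A nonzero analytic function vanishes only on a null set, so $\Delta_x(M_j)\ne0$ almost surely. By (6) and (8), the two trajectories agree up to any fixed time with probability tending to one. Since $p_t(x,\cdot)=E^{\pi^*}\{\mathbb 1(X_t=x)\rho_{M_{t-1}}\}$, dominated convergence in (5) finishes the proof. ∎

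### B.3 Proof of Lemma B.1

Let $\Pi_W$ be the compression to $L^2[-\tau,0]$ of the projection onto frequencies in $[-W,W]$, and let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues. Corollary 3 of Karnik et al. (2020) implies that for each $\eta\in(0,1)$ there is $c_\eta>0$ such that, for large $W$,
$$\mu_k\ge1-e^{-c_\eta W/\log W}\quad\text{if }k\le(1-\eta)\tau W/\pi,$$
$$\mu_k\le e^{-c_\eta W/\log W}\quad\text{if }k\ge(1+\eta)\tau W/\pi.$$

For large $W$ we have
$$f(W)\Pi_W\preceq K_{[-\tau,0]}\preceq f(W)I+\|f\|_\infty\Pi_W,$$
and $\ell(W)=o(W/\log W)$. With $W_k=\pi k/\tau$, it follows that
$$\{1-o(1)\}f\Big(\frac{W_k}{1-\eta}\Big)\le\lambda_k\le\{1+o(1)\}f\Big(\frac{W_k}{1+\eta}\Big).$$
Since $\eta$ is arbitrary, (A.1) gives $\Omega_{\lambda_k}\sim W_k$.

Next, $\log(\lambda_\kappa/\lambda_k)$ is the integral of $\ell'$ from $\Omega_{\lambda_\kappa}$ to $\Omega_{\lambda_k}$. Take $k=\lceil y\kappa\rceil$ with $y>1$ and divide by $W_\kappa^\beta$. The result tends to $c\int_1^yu^{\beta-1}du$ and is at most $C\int_{1/2}^{4y}u^{\beta-1}du$. By dominated convergence,
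$$\delta_\kappa\sim\frac{\tau W_\kappa^\beta}{\pi^2\kappa}\,c\int_1^\infty y^{-2}\int_1^yu^{\beta-1}\,du\,dy=\frac{c\,W_\kappa^{\beta-1}}{\pi(1-\beta)}.\qquad∎$$

### B.4 Proof of Lemma B.2

Write $\Omega=\Omega_\epsilon$, $d=d_\epsilon$ and $\chi=\epsilon/(f+\epsilon)$. We have $L_\epsilon'=\chi\ell'/2$ and $\chi'=\chi(1-\chi)\ell'$. Together with (A.1), these identities give
$$\chi(x)\le C\min\{1,(\langle x\rangle/\Omega)^\alpha\},\qquad|L_\epsilon^{(j)}(x)|\le C_j\chi(x)\langle x\rangle^{-j(1-\beta)}\quad(j\ge1).\tag{9}$$

*Part 1.* By (A.2), $\pi d=\int_0^\infty\chi(x)\ell'(x)x^{-1}dx$. The interval $(0,1)$ contributes $O(\Omega^{-\alpha})$, since $\ell$ is even. On the rest, substitute $x=\Omega y$. For $y\ne1$, $\chi(\Omega y)$ tends to $y^c/(1+y^c)$ if $\beta=0$, and to $\mathbb 1(y>1)$ if $\beta>0$. By (9) and dominated convergence, $\pi d\,\Omega^{1-\beta}$ tends to
$$c\int_0^\infty\frac{y^{c-2}}{1+y^c}\,dy=\frac{\pi}{\sin(\pi/c)}\qquad\text{or}\qquad c\int_1^\infty y^{\beta-2}dy=\frac c{1-\beta},$$
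respectively. This proves part 1. With (9), it also gives
$$\epsilon=o(d),\qquad\sup_x\chi(x)\langle x\rangle^{\beta-1}\le Cd,\qquad\int\chi(x)\langle x\rangle^{\beta-2}dx\le Cd.\tag{10}$$

*A bound for Hilbert transforms.* Put $\sigma=(1-\beta)/4$ and let $\mu\in\{0,2\sigma\}$. Suppose that $|u^{(j)}(x)|\le C_j\langle x\rangle^{-\mu-2j\sigma}$ for all $j\ge0$, and that $\int|u|/\langle x\rangle\le C_0$. We claim that
$$|(\mathsf Hu)^{(j)}(\omega)|\le C_j'\langle\omega\rangle^{-\mu-2j\sigma}\log(2+|\omega|).\tag{11}$$

Fix $\omega$. Split $u=u_1+u_2$ with a rescaled smooth cutoff, so that $u_1=u$ within $\langle\omega\rangle/4$ of $\omega$ and $u_1=0$ beyond $\langle\omega\rangle/2$. On the support of $u_2$ we have $|x-\omega|\asymp\langle x\rangle+\langle\omega\rangle$. Its contribution is therefore at most
$$C\langle\omega\rangle^{-j}\int\frac{|u(x)|}{\langle x\rangle+\langle\omega\rangle}\,dx\le C\langle\omega\rangle^{-j-\mu}.$$
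For $u_1$, split the principal value at distance $1$ from $\omega$. This bounds its contribution by $C\|u_1^{(j+1)}\|_\infty+C\|u_1^{(j)}\|_\infty\log(2+|\omega|)$, which proves (11).

*Part 2.* Apply (11) with $\mu=2\sigma$ to $\ell'$ and $L_\epsilon'$, and with $\mu=0$ to $L_\epsilon'/d$. The hypotheses hold uniformly in $\epsilon$ by (9) and (10). We obtain
$$|\varphi^{(j)}|+|\varphi_\epsilon^{(j)}|\le C_j\langle\omega\rangle^{-j\sigma}\quad(j\ge1),\qquad|\varphi_\epsilon^{(j)}|\le C_jd\,\langle\omega\rangle^{2-j\sigma}\quad(j\ge0).\tag{12}$$

The functions $L_\epsilon'/d$ are uniformly bounded. They tend to zero locally uniformly with all derivatives, because $\epsilon=o(d)$. Hence $(\mathsf HL_\epsilon')'/d\to0$ locally uniformly. Indeed, after a fixed cutoff the near part tends to zero in $C^2$, and the far part contributes at most $Cd^{-1}\int|L_\epsilon'|\langle x\rangle^{-2}\to0$.

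Since $\varphi_\epsilon(0)=0$ and $\varphi_\epsilon'(0)=d$, we conclude that $\varphi_\epsilon(\omega)/d\to\omega$. Also, $L_\epsilon/d\to0$ pointwise and $0\le L_\epsilon\le Cd\langle\omega\rangle$. Part 2 follows from (A.2) and (12).

*Part 3.* We have $S_\epsilon=e^{2i\varphi-2i\varphi_\epsilon}$ and $S_0=e^{2i\varphi}$. By (12), the $j$th derivatives of $g_0$, $S_0$ and $S_\epsilon$ are $O(\langle\omega\rangle^{-j\sigma})$. Any of these functions, multiplied by a power of $\omega$, thus has integrable derivatives of all large orders. This gives the smoothness and decay.

Now put
$$E_\epsilon=S_0\{(e^{-2i\varphi_\epsilon}-1)/d+2i\omega\}.$$
In each term of a derivative of $e^{-2i\varphi_\epsilon}$, use the second bound of (12) on one factor and the first bound on the others. This gives $|E_\epsilon^{(j)}|\le C_j\langle\omega\rangle^{2-j\sigma}$.

Since $E_\epsilon\to0$ pointwise, these bounds force all its derivatives to tend to zero pointwise. Hence $\|E_\epsilon^{(j)}\|_1\to0$ for $j>3/\sigma$. The inverse transform of $E_\epsilon$ is $(s_\epsilon-s_0)/d+2s_0'$, so its product with $x^j$ tends to zero uniformly. ∎

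### B.5 Proof of Lemma B.3

Expressing finite-window predictors through a Hankel operator of the phase $\bar g/g$ is a classical device; see Inoue and Kasahara (2006). We derive the form we need.

*Step 1: a smooth extension.* Let $h$ be the smallest horizon in $F$. If $\beta>0$, put $w=w^\circ$. Then $|\hat w/g_0|\le C\sqrt f$.

If $\beta=0$, let $w$ be $w^\circ$ times a smooth cutoff that equals $1$ on $(-\infty,h/2]$ and $0$ on $[3h/4,\infty)$. Here $|f^{(j)}|\le C_j\langle\omega\rangle^{-j}$, so the covariance function is smooth away from $0$ and decreases rapidly with its derivatives. Thus $w$ is a Schwartz function, while $1/f$ grows polynomially.

In both cases $w=w^\circ$ on $(-\infty,h/2]$, and $\hat w/g_0$ decreases rapidly. Define $u_\epsilon,v_\epsilon$ by $\hat u_\epsilon=\hat w/g_\epsilon$ and $\hat v_\epsilon=\hat w/\bar g_\epsilon$. Part 2 of Lemma B.2 gives, in $L^2(\mathbb R)$,
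$$u_\epsilon=u_0(\cdot-d_\epsilon)+o(d_\epsilon),\qquad v_\epsilon=v_0(\cdot+d_\epsilon)+o(d_\epsilon).\tag{13}$$

*Step 2: a formula for $R_\epsilon$.* For $\epsilon>0$, the Schur complement identity gives
$$R_\epsilon(a,b)=\min\Big\{\frac1{2\pi}\int\frac{|\hat y|^2}{f+\epsilon}:\ y\in L^2(\mathbb R),\ y=w\text{ on }[a,b]\Big\}.$$
Write $y=w-y_+-y_-$, with $y_+\in L^2(b,\infty)$ and $y_-\in L^2(-\infty,a)$. Then
$$\hat y/g_\epsilon=\hat u_\epsilon-\hat y_+/g_\epsilon-S_\epsilon\,\hat y_-/\bar g_\epsilon .$$
The quotients $\hat y_+/g_\epsilon$ and $\hat y_-/\bar g_\epsilon$ range over the transforms of $z_+(\cdot-b)$ and $z_-(a-\cdot)$, with $z_\pm\in L^2(0,\infty)$.

Let $H_\epsilon$ have kernel $s_\epsilon(b-a+x+y)$, and put
$$p_\epsilon=\begin{pmatrix}u_\epsilon(b+\cdot)\\v_\epsilon(a-\cdot)\end{pmatrix},\qquad\Gamma_\epsilon=\begin{pmatrix}I&H_\epsilon\\H_\epsilon&I\end{pmatrix}.$$
The objective is $\|u_\epsilon\|^2-2\langle p_\epsilon,z\rangle+\langle z,\Gamma_\epsilon z\rangle$, where $z=(z_+,z_-)$.

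For every $\epsilon\ge0$, $H_\epsilon$ is a Hilbert–Schmidt block of the unitary multiplier $S_\epsilon$. If its norm were $1$, then $S_\epsilon$ would map some nonzero $y_-\in L^2(-\infty,a)$ to some $y_+\in L^2(b,\infty)$. That is, $\bar g_\epsilon\hat y_-=g_\epsilon\hat y_+$. The two sides are transforms of functions with disjoint supports, so both vanish, a contradiction. Thus $\|H_\epsilon\|<1$, and
$$R_\epsilon(a,b)=\|u_\epsilon\|^2-\langle p_\epsilon,\Gamma_\epsilon^{-1}p_\epsilon\rangle.\tag{14}$$
By (13) and part 3 of Lemma B.2, we may let $\epsilon\to0$. So (14) also holds at $\epsilon=0$.

*Step 3: trimming.* Take $\epsilon=0$ and $(a,b)=(-\tau+\delta,-\delta)$. The functions $u_0$ and $v_0$ lie in every Sobolev space, so (14) is differentiable in $\delta$. At $\delta=0$, the derivatives of $p_0$ and $H_0$ are $-p_0'$ and $-2H'$, where $H'$ has kernel $s_0'(\tau+x+y)$.

Let $z=\Gamma_0^{-1}p_0$ at $\delta=0$. Differentiating the equation $\Gamma_0z=p_0$ in its argument gives $p_0'=(z_+'+H'z_-,\ z_-'+H'z_+)$. Therefore
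$$\frac{dR_0}{d\delta}\Big|_{\delta=0}=2\langle p_0',z\rangle-4\langle z_+,H'z_-\rangle=2\langle z',z\rangle=-z_+(0)^2-z_-(0)^2.\tag{15}$$

*Step 4: noise.* Compare (14) for noise level $\epsilon$ on $[-\tau,0]$ with (14) for noise level $0$ on $[-\tau+d_\epsilon,-d_\epsilon]$. By (13), the first terms differ by $o(d_\epsilon)$, and so do the vectors $p$. By part 3 of Lemma B.2, the Hankel operators differ by $o(d_\epsilon)$ in Hilbert–Schmidt norm. Hence
$$R_\epsilon(-\tau,0)=R_0(-\tau+d_\epsilon,-d_\epsilon)+o(d_\epsilon).\tag{16}$$

*Step 5: the forms $b_\pm$.* The inverse transform of $(\widehat{w^\circ}-\hat w)/g_0$ is supported in $[h/2,\infty)$, because it is the $L^2$ limit of the same expression with $g_\epsilon$. So replacing $w$ by $w^\circ$ in the least squares problem leaves $z_-$ unchanged and changes $z_+$ only on $[h/2,\infty)$.

For $F=G(h)$ we have $\widehat{w^\circ}=fe^{-i\omega h}$, and the replacement turns $p_0$ into $(\psi(h-\cdot),0)$. Thus $z_\pm(0)=b_\pm(F)$ as in (A.3), and the same holds for general $F$ by linearity. Now (15) and (16) give both expansions.

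Solving (A.3) gives
$$b_+(G(h))=\psi(h)+\int_0^hj(x)\psi(h-x)\,dx,\qquad j=H(I-H^2)^{-1}s_0(\tau+\cdot)\in L^2(0,\infty).$$
Suppose this vanishes for all $h\in(0,h_0)$, and shrink $h_0$ until $\int_0^{h_0}|j|<1$. Young's inequality then forces $\psi=0$ on $(0,h_0)$, which is impossible.

Finally, if $1/f$ is a polynomial, then $1/g_0$ is a polynomial with zeros in the upper half-plane. So $S_0$ is bounded and analytic there, $s_0=0$ on $(0,\infty)$, and $H=0$. This proves Theorem 4.3(c). ∎

### B.6 Proof of Lemma B.4

Write $\Omega=\Omega_\epsilon$, $h=\tau/m$ and $e=e_\xi$. Let $\|\cdot\|_I$ be the norm of $L^2[-\tau,0]$, and let $\|\cdot\|_m$ be its Riemann-sum version on either grid. Normalize $\xi$ by $\|e\|_I^2+\epsilon\|\xi\|^2=1$. We must show that $\|e\|_m^2-\|e\|_I^2\to0$ uniformly in $\xi$. The spectral representation of $G$ gives
$$\frac1{2\pi}\int|\hat e|^2/f=\|\xi\|^2\le1/\epsilon .$$

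Fix $A\ge2$ and split $e=e_1+e_2$, where $e_1$ contains the frequencies $|\omega|\le A\Omega$. By (A.1), $\|e_2\|_I^2\le A^{-\alpha}$. Once $\pi/h\ge A\Omega$, Parseval's identity for the periodization of $\hat e_2$ and the Cauchy–Schwarz inequality give
$$\|e_2\|_m^2\le\frac1\epsilon\sup_{|\omega|\le\pi/h}\sum_{j\in\mathbb Z}\big(f\,\mathbb 1_{|\cdot|>A\Omega}\big)(\omega+2\pi j/h)\le CA^{-\alpha}.$$

For $e_1$, choose an integer $n\ge2$ with $n\asymp\Omega^\beta$ and $\omega\ell'(\omega)\le2n$ on $[0,\Omega]$. Then $\omega^{2n}f(\omega)$ increases on $[0,\Omega]$, and $f\le\epsilon$ beyond $\Omega$. Hence $\|e_1^{(n)}\|_I\le(A\Omega)^n$.

Cut the window into equal pieces of length $l\in[n/(8A\Omega),\,n/(4A\Omega)]$. On each piece, let $p$ be the Taylor polynomial of $e_1$ of degree $n-1$ at the left end. The integral form of the remainder gives
$$\|e_1-p\|_I\le(lA\Omega)^n/n!\le1,\qquad\|e_1'-p'\|_I\le n/l.$$
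Markov's inequality for polynomials in $L^2$, applied on each piece, gives $\|p'\|_I\le Cn^2l^{-1}\|p\|_I$. Since $\|e_1\|_I\le2$, we obtain $\|e_1'\|_I\le CA\Omega^{1+\beta}$. Consequently
$$\big|\|e_1\|_m^2-\|e_1\|_I^2\big|\le2h\|e_1\|_I\|e_1'\|_I\to0 .$$
Letting $A\to\infty$ completes the proof. ∎

### B.7 Proof of Lemma B.5

Put $\mathcal L=\frac12\sum_{ij}\mathbf B_{ij}\partial_i\partial_j$. Uniformly,
$$E\{\Delta(N+e)\mid N,A\}=\Delta(N)+\delta\mathcal L\Delta(N)+o(\delta).$$
So the expectation in the lemma equals
$$E\{\Delta^+(N+e)-\Delta^+(N)\}+E\{\Delta^+(N)-A\Delta(N)\}-\delta E\{A\,\mathcal L\Delta(N)\}+o(\delta).$$

A Gaussian density is differentiable in $L^1$ with respect to its covariance. The first term is therefore $\delta\int\Delta^+\mathcal L\rho+o(\delta)$, and it is $O(\delta)$ uniformly in the mean.

The second term lies between $0$ and
$$L\delta\,E\big[(1+|N|)\,\mathbb 1\{|\Delta(N)|\le L\delta(1+|N|)\}\big].$$
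This is $o(\delta)$, since $\Delta\ne0$ almost everywhere. For the same reason, $A$ may be replaced by $\mathbb 1\{\Delta(N)>0\}$ in the third term. The stated bound follows, and the limit is
$$\int\Delta^+\mathcal L\rho-\int_{\{\Delta>0\}}\rho\,\mathcal L\Delta .$$

To evaluate the limit, we may assume by linearity that $\mathbf B=vv^\top$ with $|v|=1$. On each line parallel to $v$, the function $\Delta$ either vanishes identically or has isolated zeros. Integration by parts along the line gives $\frac12\sum|v^\top\nabla\Delta|\,\rho$, summed over the isolated zeros.

Now integrate over the lines. Projection along $v$ from the surface $\{\Delta=0,\nabla\Delta\ne0\}$ has Jacobian $|v^\top\nabla\Delta|/|\nabla\Delta|$. The area formula gives $\mathcal I(\Delta,\rho)$. ∎

### B.8 Proof of Proposition 3.1

By Krein's criterion, a process that is not deterministic has an absolutely continuous spectral part $f$ with $\int\log f(\omega)/(1+\omega^2)\,d\omega>-\infty$. Dropping the singular part and replacing $f$ by $\min(f,1)$ can only decrease the eigenvalues. It therefore suffices to prove $\sum_jj^{-2}\log(1/\lambda_j)<\infty$ for a spectral density $f\le1$.

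Compress $K_{[-\tau,0]}$ to the normalized indicators of $k$ equal cells. The result is a Toeplitz matrix whose symbol at $x\in[-\pi,\pi]$ is at least $(4/\pi^2)f(kx/\tau)$. Its determinant is at most $\lambda_1\cdots\lambda_k$. The determinant is also a product of $k$ one-step prediction variances, each at least the geometric mean of the symbol. Hence
$$\sum_{j\le k}\log(1/\lambda_j)\le Ck+\frac\tau\pi\int_0^{\pi k/\tau}\log(1/f).$$
All terms are nonnegative. Multiplying by $k^{-3}$ and summing over $k$ gives
$$\sum_j\frac{\log(1/\lambda_j)}{j^2}\le C+C\int_0^\infty\frac{\log\{1/f(\omega)\}}{1+\omega^2}\,d\omega<\infty.\qquad∎$$

### B.9 Proof of Proposition 3.2

In this proof, $\lambda_{k,m}$ are the eigenvalues of the covariance matrix of $m$ readings, and $\sigma^2$ is the variance of one reading. Let $b_k$ be the covariance between the next reading and the $k$th standardized score. Let $T_m$ put mass $\lambda_{k,m}b_k^2$ at $\lambda_{k,m}$. These measures have uniformly bounded mass and support. The explained variance is $\int_{x>\theta}x^{-1}dT_m(x)$.

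Add white noise of variance $z>0$ to the sequence. Its one-step prediction error from $m$ readings is $\sigma^2+z-\int(x+z)^{-1}dT_m(x)$. By Szegő's theorem, $\Psi$ is the distribution of the spectral density under a uniform frequency. The Kolmogorov–Szegő formula then shows that this error tends to $\exp\int\log(y+z)\,d\Psi(y)$. Hence $T_m$ converges weakly to the measure $T$ with
$$\int\frac{dT(x)}{x+z}=\sigma^2+z-\exp\int\log(y+z)\,d\Psi(y).$$
By analytic continuation, this holds for all $z\notin(-\infty,0]$.

Put $z=-x-i\eta$ and let $\eta\downarrow0$. The imaginary part of the right side stays locally bounded. At continuity points of $\Psi$ it tends to $\sin\{\pi\Psi(x)\}\exp\int\log|x-y|\,d\Psi(y)$. By Stieltjes inversion, $T$ is absolutely continuous, with density $1/\pi$ times this limit. In particular $T$ has no atom at $\theta$, and the result follows. ∎
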